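\documentclass[reqno]{amsart}

\usepackage{amssymb,mathtools,mathrsfs,enumitem}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{assMF}{Assumption (MF)}
\newtheorem*{assSD}{Assumption (SD)}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\defeq}{\vcentcolon=}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathscr{S}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\trn}{\mathsf{T}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bs}{\boldsymbol}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Long-time estimates for monotone LQ Nash systems]{A short proof of the long-time estimates for large, strongly displacement monotone linear-quadratic Nash systems}
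\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Redaelli on linear-quadratic Nash systems whose data are strongly displacement monotone and have mean-field-like scaling. If the number $N$ of players is large enough, the quadratic solution exists on every horizon, and its Hessians obey bounds that are uniform in the horizon and in $N$. It also approaches, exponentially fast, a solution of the ergodic system, which is unique up to additive constants among quadratic solutions with the same bounds. Both the bounds and the convergence are read off from one system of three scalar differential inequalities.
\end{abstract}

\maketitle

\section{Introduction}

This note concerns the system
\begin{equation} \label{NS}
\begin{dcases}
-\partial_t u^i - \Delta u^i + \frac12 |D_i u^i|^2 + \sum_{j \neq i} D_j u^j \cdot D_j u^i = Q_{f^i} \\
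u^i(T,\cdot) = Q_{g^i},
\end{dcases}
\qquad i \in \{1,\dots,N\},
\end{equation}
on $[0,T] \times (\R^d)^N$. The data $f^i, g^i$ belong to the space $\Sym(N)$ of real symmetric $N \times N$ matrices, and $Q_A(\bs x) \defeq \frac12 \sum_{h,k} A_{hk}\, x^h \cdot x^k$. This is the Nash system of the game in which player $i$ steers $\di X^i_t = \alpha^i_t \,\di t + \sqrt2 \,\di W^i_t$, the Brownian motions being independent, and pays
\[
\mathbb E \biggl[\, \int_0^T \Bigl( \frac12 |\alpha^i_t|^2 + Q_{f^i}(\bs X_t) \Bigr) \di t + Q_{g^i}(\bs X_T) \biggr].
\]
The feedbacks $-D_i u^i$ form a closed-loop equilibrium.

Large Nash systems can be studied through the master equation \cite{CDLL}, or directly, by estimates that do not deteriorate with $N$. Cirant and Redaelli developed the direct approach, first for linear-quadratic games \cite{CR1} and then for more general ones \cite{CR2}. With Jackson \cite{CJR}, they recast it as a perturbation of the open-loop problem. Redaelli \cite[Theorem~2.4]{R} then obtained estimates for \eqref{NS} that are uniform in $T$ as well, together with exponential convergence to the ergodic system. His theorem applies, for large $N$, to strongly displacement monotone data with mean-field-like scaling. Long-time results under displacement monotonicity are also available for mean field games \cite{CM} and, more recently, for open-loop $N$-player games \cite{CZ,TZ}. These do not cover the closed-loop system, and we know of no proof of Redaelli's theorem other than the original one.

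Our aim is to give a simpler proof. In \cite{R}, the coefficients of the solution are divided into four groups, each with its own estimate, and monotonicity is propagated along an auxiliary flow. Stability takes two more rounds of energy estimates, one in an unweighted norm and one to recover the scaling in $N$. We replace these computations by a single comparison between two solutions, Proposition~\ref{prop_key}. Let $B$ be the matrix of the equilibrium feedback. The argument rests on three observations.
\begin{itemize}[leftmargin=2em]
\item The off-diagonal parts of the $i$-th row and column of $B$ make up the commutator of $B$ with the $i$-th coordinate projection. By the Leibniz rule, this commutator solves an equation of the same type as the difference of two feedback matrices.
\item If $B$ itself is measured in the operator norm, the resulting inequalities are triangular up to $O(N^{-1/2})$, and they already have the right scaling. Comparison with zero gives the a priori bounds, and comparison with another solution gives stability.
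\item The skew-symmetric part of $B$ can only improve monotonicity. The monotonicity constant can therefore be fixed explicitly, before any other estimate is made.
\end{itemize}

We keep from \cite{CR1,R} the continuity method and the equation \eqref{eqB} for $B$, and from \cite{R} the use of time translates to produce the stationary solution. The other tools are classical ideas: logarithmic norms \cite{Sod}, commutators as a measure of off-diagonal size \cite{GK}, testing a matrix equation on an extremal eigenvector \cite{Ham}, and weighted norms for triangular systems \cite{LS}. What we need of them is proved below. The application of the theorem to master equations, made in \cite[Theorem~2.8]{R} under a further structural hypothesis, is not considered here.

\section{Assumptions and statement of the results} \label{sec_res}

We write $|\cdot|$ for the Euclidean and Frobenius norms, and $|\cdot|_\op$ for the operator norm. For a square matrix $X$, symmetric or not, $X \geq \mu$ means that $X\xi \cdot \xi \geq \mu |\xi|^2$ for all $\xi$. We denote by $X_{[i]}$ the matrix $X$ without its $i$-th row and column, and we set $P_i \defeq e_i e_i^\trn$.

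Given $c = (c^1,\dots,c^N) \in \Sym(N)^N$, let
\[
B(c)_{ij} \defeq c^i_{ij}, \qquad H^i(c) \defeq c^i_{[i]},
\]
and let $p_i(c), q_i(c) \in \R^{N-1}$ be the $i$-th row and the $i$-th column of $B(c)$, with the diagonal entry removed. Set
\[
\Cc(c) \defeq \max_i \Bigl( |c^i_{ii}|^2 + N |p_i(c)|^2 + N |q_i(c)|^2 \Bigr) + N \sum_i |H^i(c)|^2 .
\]
In this notation, the mean-field-like scaling and the strong displacement monotonicity of \cite{R} read as follows, with positive constants that do not depend on $N$.

\begin{assMF}
$\Cc(f) \leq C_f$ and $\Cc(g) \leq C_g$.
\end{assMF}

\begin{assSD}
$B(f) \geq M_f$ and $B(g) \geq M_g$.
\end{assSD}

The same two conditions define the compact sets
\[
\Kc(C,M) \defeq \bigl\{ c \in \Sym(N)^N :\ \Cc(c) \leq C, \ B(c) \geq M \bigr\}.
\]

We look for solutions of the form
\begin{equation} \label{ansatz}
u^i(t,\bs x) = Q_{c^i(T-t)}(\bs x) + d \int_0^{T-t} \tr c^i(s) \,\di s .
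\end{equation}
For such functions $\Delta u^i = d \tr c^i$ and $D_j u^j = \sum_k B(c)_{jk} x^k$. Thus, in the variable $s = T-t$, system \eqref{NS} is equivalent to the Riccati system
\begin{equation} \label{Ric}
\dot c^i + B(c)^\trn c^i + c^i B(c) - c^i P_i c^i = f^i, \qquad i \in \{1,\dots,N\},
\end{equation}
with $c(0) = g$. Here is the theorem to be proved.

\begin{thm} \label{mainthm}
Assume \textup{(MF)} and \textup{(SD)}, and set
\[
M \defeq \tfrac12 \min\bigl\{ M_g, \sqrt{M_f} \bigr\}, \qquad \kappa_i \defeq \tfrac1N + |H^i(f)| + |H^i(g)| .
\]
There are $N_0$ and $C$, depending only on $C_f, C_g, M_f, M_g$, and $K$, depending only on these and on $d$, with the following properties for every $N \geq N_0$.
\begin{enumerate}[leftmargin=*,label=\textup{(\alph*)}]
\item For each $T>0$, system \eqref{NS} has exactly one classical solution $\bs u^T$ of the form \eqref{ansatz}, and $c(s) \in \Kc(C,M)$ for all $s \in [0,T]$.
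\item The ergodic Nash system
\begin{equation} \label{ENS}
\gamma^i - \Delta v^i + \frac12 |D_i v^i|^2 + \sum_{j \neq i} D_j v^j \cdot D_j v^i = Q_{f^i}, \qquad i \in \{1,\dots,N\},
\end{equation}
has a solution with $v^i = Q_{\fc^i} + a^i$, where $\fc \in \Kc(C,M)$ and $a^i \in \R$. Such a solution is unique up to the constants $a^i$. These can be chosen so that $z^i \defeq u^{T,i} - v^i - (T-t)\gamma^i$ satisfies
\begin{equation} \label{conv}
\begin{split}
\frac{|z^i|^2}{1 + |x^i|^4 + \kappa_i^2 |\bs x^{-i}|^4}
&+ \frac{|D^k D_i z^i|^2}{1 + |x^i|^{2(1-k)} + \frac1N |\bs x^{-i}|^{2(1-k)}} \\
&+ \sum_{j \neq i} \frac{N |D^k D_j z^i|^2}{1 + |x^i|^{2(1-k)} + |\bs x^{-i}|^{2(1-k)}}
\leq K e^{-M(T-t)}
\end{split}
\end{equation}
on $[0,T] \times (\R^d)^N$, for all $T>0$, all $i$ and $k \in \{0,1\}$. Here $\bs x^{-i} \defeq (x^j)_{j \neq i}$.
\end{enumerate}
\end{thm}

\begin{rmk}[Comparison with the statement in \cite{R}] \label{rmk_comp}
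Inequality (2.6) of \cite{R} is \eqref{conv} for $t \leq \eta T$, $\eta \in (0,1)$, with $1/N$ in place of $\kappa_i$ and with right-hand side $K' e^{-(1-\eta)MT}$, the constant $K'$ being chosen after $N$. (The derivatives with $k \geq 2$ vanish.) Since $N\kappa_i \geq 1$, it follows from \eqref{conv} with
\[
K' = K \max_i (N\kappa_i)^2 .
\]
This is bounded in $N$ whenever $|H^i(f)|$ and $|H^i(g)|$ are $O(1/N)$ uniformly in $i$, as they are for the mean-field data of \cite[(2.2)]{R}.

Under (MF) and (SD) alone, $K'$ cannot be independent of $N$, which is why we introduced $\kappa_i$. Take $f^i = g^i = P_i$, except that $g^1 = P_1 + N^{-1/2} P_2$. Then $B(c) = I_N$, $\fc^i = P_i$ and $c^1(s) = P_1 + N^{-1/2} e^{-2s} P_2$. Choosing $i=1$, $t = 0$, $T=1$ and letting $|x^2| \to \infty$ forces $K' \geq e^{-4} N/4$.
\end{rmk}

We shall deduce Theorem~\ref{mainthm} from two results on \eqref{Ric}, which correspond to Theorems~2.5 and~2.6 and Proposition~2.7 of \cite{R}.

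\begin{thm} \label{thm_ex}
Assume \textup{(MF)} and \textup{(SD)}, and let $M$ be as in Theorem~\ref{mainthm}. There are $N_1$ and $C$, depending only on $C_f, C_g, M_f, M_g$, such that for $N \geq N_1$ the unique solution of \eqref{Ric} with $c(0) = g$ exists on $[0,\infty)$ and stays in $\Kc(C,M)$.
\end{thm}

\begin{thm} \label{thm_st}
Given $C, M > 0$, there are $N_2$ and $K_0$, depending only on $C$ and $M$, such that the following holds for $N \geq N_2$. Any two solutions $c, \bar c \colon [0,\infty) \to \Kc(C,M)$ of \eqref{Ric}, with the same $f$, satisfy
\begin{equation} \label{stab}
\Cc\bigl(c(s) - \bar c(s)\bigr) \leq K_0\, e^{-Ms}\, \Cc\bigl(c(0) - \bar c(0)\bigr) \qquad \forall\, s \geq 0.
\end{equation}
If at least one such solution exists, then \eqref{Ric} has exactly one stationary solution in $\Kc(C,M)$.
\end{thm}

\section{Estimates on the Riccati system} \label{sec_est}

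\subsection{Comparison of two solutions}

Let $\delta_i X \defeq X P_i - P_i X$. Up to sign, this matrix consists of the off-diagonal entries in the $i$-th row and column of $X$. In particular $|\delta_i B(c)|^2 = |p_i(c)|^2 + |q_i(c)|^2$. Moreover,
\begin{equation} \label{leib}
\delta_i(X^2) = X (\delta_i X) + (\delta_i X) X .
\end{equation}
We work with the seminorms
\[
\|c\|_0 \defeq |B(c)|_\op, \qquad
\|c\|_1 \defeq \sqrt N \max_i |\delta_i B(c)|, \qquad
\|c\|_2 \defeq \Bigl( N \sum_i |H^i(c)|^2 \Bigr)^{1/2},
\]
and with the norm $\|c\| \defeq \max\{\|c\|_0, \|c\|_1, \|c\|_2\}$ on $\Sym(N)^N$. Splitting off the diagonal of $B(c)$ gives $\max_i |c^i_{ii}| \leq \|c\|_0 \leq \max_i |c^i_{ii}| + \|c\|_1$, so
\begin{equation} \label{equiv}
\tfrac14 \|c\|^2 \leq \Cc(c) \leq 3 \|c\|^2 .
\end{equation}

Fix $M>0$. For a locally Lipschitz $\varphi \geq 0$ and a continuous $\psi \geq 0$, we write $\Lc\varphi \leq \psi$ if, at every $s$,
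\[
\varphi(s+h) \leq (1 - Mh)\varphi(s) + h \psi(s) + o(h) \qquad \text{as } h \downarrow 0 .
\]
By the triangle inequality, this relation passes to sums, maxima and Euclidean norms of finite families. It implies $\dot\varphi + M\varphi \leq \psi$ almost everywhere, hence
\begin{equation} \label{gron}
\varphi(s) \leq e^{-Ms} \varphi(0) + \int_0^s e^{-M(s-\sigma)} \psi(\sigma) \,\di\sigma .
\end{equation}

\begin{lem} \label{lem_syl}
Let $X$ be a $C^1$ matrix-valued function with $\dot X + AX + X\bar A = Y$, where $A(s) \geq M$, $\bar A(s) \geq 0$ and $Y$ is continuous. Then $\Lc|X| \leq |Y|$ and $\Lc|X|_\op \leq |Y|_\op$.
\end{lem}

\begin{proof}
We have $X(s+h) = (I - hA) X (I - h\bar A) + hY + o(h)$, with the right-hand side evaluated at $s$. Expanding $|\xi - hA\xi|^2$ gives $|I - hA|_\op \leq 1 - Mh + O(h^2)$, and likewise $|I - h\bar A|_\op \leq 1 + O(h^2)$.
\end{proof}

We now split \eqref{Ric} into two blocks. Omitting the argument $c$, its $(h,k)$ entry is
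\[
\dot c^i_{hk} + \sum_{j \neq i} \bigl( B_{jh} c^i_{jk} + c^i_{hj} B_{jk} \bigr) + B_{ih} B_{ik} = f^i_{hk} .
\]
Taking first $h = i$, and then $h,k \neq i$, we find
\begin{gather}
\dot B + B^2 = B(f) - E(c,c), \qquad \text{where} \quad E(c,\bar c)_{ik} \defeq \sum_{j \neq i} B(c)_{ji}\, \bar c^i_{jk}, \label{eqB} \\
\dot H^i + B_{[i]}^\trn H^i + H^i B_{[i]} = H^i(f) - p_i p_i^\trn . \label{eqH}
\end{gather}
The bilinear term $E(c,\bar c)$ is small. Its diagonal entries are $q_i(c) \cdot p_i(\bar c)$, and the rest of its $i$-th row is $H^i(\bar c) q_i(c)$. So the operator norm of its diagonal part and the Frobenius norm of its off-diagonal part are both at most $\|c\| \|\bar c\|/N$. As $\delta_i$ vanishes on diagonal matrices,
\begin{equation} \label{estE}
\max\bigl\{ |E(c,\bar c)|_\op,\ \sqrt N\, |\delta_i E(c,\bar c)| \bigr\} \leq 2 N^{-1/2} \|c\| \|\bar c\| .
\end{equation}

\begin{prop} \label{prop_key}
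Let $c$ and $\bar c$ solve \eqref{Ric} on an interval, with right-hand sides $f$ and $\bar f$. Suppose that $B(c) \geq M$ and $B(\bar c) \geq 0$ there. Set
\[
w \defeq c - \bar c, \qquad r \defeq \|f - \bar f\| + 2N^{-1/2} \bigl( \|c\| + \|\bar c\| \bigr) \|w\| .
\]
Then
\begin{align}
\Lc \|w\|_0 &\leq r, \label{k0} \\
\Lc \|w\|_1 &\leq r + 2 \|\bar c\| \|w\|_0, \label{k1} \\
\Lc \|w\|_2 &\leq r + 2 \|\bar c\| \|w\|_0 + \bigl( \|c\|_1 + \|\bar c\|_1 \bigr) \|w\|_1 . \label{k2}
\end{align}
\end{prop}

\begin{proof}
Bars denote quantities attached to $\bar c$. By \eqref{eqB}, the matrix $W \defeq B - \bar B$ satisfies
\begin{equation} \label{eqW}
\dot W + B^2 - \bar B^2 = Y \defeq B(f - \bar f) - E(w,c) - E(\bar c,w),
\end{equation}
and \eqref{estE} gives $|Y|_\op \leq r$ and $\sqrt N |\delta_i Y| \leq r$. Since $B^2 - \bar B^2 = BW + W\bar B$, Lemma~\ref{lem_syl} yields \eqref{k0}.

Next, apply $\delta_i$ to \eqref{eqW}. By \eqref{leib}, $X \defeq \delta_i W$ solves
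\[
\dot X + BX + XB = \delta_i Y - W (\delta_i \bar B) - (\delta_i \bar B) W .
\]
The right-hand side has Frobenius norm at most $N^{-1/2}(r + 2\|\bar c\| \|w\|_0)$, so Lemma~\ref{lem_syl} yields \eqref{k1}.

Finally, by \eqref{eqH}, $X \defeq H^i(w)$ solves
\[
\dot X + B_{[i]}^\trn X + X B_{[i]} = H^i(f - \bar f) - W_{[i]}^\trn \bar H^i - \bar H^i W_{[i]} - p_i(w)\, p_i^\trn - \bar p_i\, p_i(w)^\trn .
\]
Deleting a row and the corresponding column preserves the bound $B \geq M$ and does not increase $|W|_\op$. Hence Lemma~\ref{lem_syl} yields
\begin{equation} \label{kH}
\Lc |H^i(w)| \leq |H^i(f - \bar f)| + 2 |H^i(\bar c)| \|w\|_0 + \tfrac1N \bigl( \|c\|_1 + \|\bar c\|_1 \bigr) \|w\|_1 .
\end{equation}
Take the Euclidean norm in $i$ and multiply by $\sqrt N$ to obtain \eqref{k2}.
\end{proof}

\subsection{Global existence and uniform bounds}

We first compare $c$ with zero, which solves \eqref{Ric} with right-hand side zero.

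\begin{proof}[Proof of Theorem~\ref{thm_ex}]
By \eqref{equiv}, $\|f\|$ and $\|g\|$ are at most $L \defeq 2 \max\{C_f,C_g\}^{1/2}$. Set
\[
R_0 \defeq L + \frac{L+1}M, \qquad R \defeq 1 + R_0 + \frac{R_0^2}M,
\]
and let $N$ be so large that $2N^{-1/2} R^2 \leq \min\{1, M^2\}$. Let $c$ be the unique maximal solution of the polynomial system \eqref{Ric} with $c(0) = g$. Write $B = S + J$, with $S$ symmetric and $J$ skew-symmetric. The inequalities
\begin{equation} \label{boot}
\|c\| < R, \qquad \lambda_{\min}(S) > M
\end{equation}
hold at $s=0$. Suppose that one of them fails for the first time at $s_* > 0$.

On $[0,s_*]$, Proposition~\ref{prop_key} applies with $\bar c = \bar f = 0$ and gives
\[
\Lc\|c\|_0 \leq L+1, \qquad \Lc\|c\|_1 \leq L+1, \qquad \Lc\|c\|_2 \leq L + 1 + \|c\|_1^2 .
\]
By \eqref{gron} we get $\|c\|_0, \|c\|_1 \leq R_0$, and then $\|c\|_2 \leq R-1$. So the first inequality in \eqref{boot} still holds at $s_*$.

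There is therefore a unit vector $\xi$ with $S(s_*)\xi = M\xi$. The function $B\xi \cdot \xi$ exceeds $M$ before $s_*$ and equals $M$ at $s_*$, so its derivative at $s_*$ is nonpositive. At that time, however,
\[
B^2 \xi \cdot \xi = (S+J)\xi \cdot (S-J)\xi = |S\xi|^2 - |J\xi|^2 \leq M^2 ,
\]
and \eqref{eqB} and \eqref{estE} give
\[
\dot B \xi \cdot \xi \geq M_f - 2N^{-1/2}R^2 - M^2 \geq 2M^2 > 0 .
\]
This contradiction shows that \eqref{boot} never fails. The solution is thus bounded, hence global, and by \eqref{equiv} it stays in $\Kc(C,M)$ with $C \defeq 3R^2$.
\end{proof}

\subsection{Long-time stability}

With the same right-hand side $f$ in both equations, a weighted sum of \eqref{k0}--\eqref{k2} gives a contraction.

\begin{proof}[Proof of Theorem~\ref{thm_st}]
Let $\rho \defeq 2\sqrt C$. By \eqref{equiv}, $\|c\|$ and $\|\bar c\|$ are at most $\rho$, and $M \leq \|c\|_0 \leq \rho$. Put $\theta \defeq M/(16\rho) < 1$, let $N \geq 9\theta^{-6}$, and set
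\[
Z \defeq \|w\|_0 + \theta \|w\|_1 + \theta^2 \|w\|_2, \qquad w = c - \bar c .
\]
Then $\theta^2 \|w\| \leq Z \leq 3\|w\|$. In Proposition~\ref{prop_key} we now have $3r \leq 12\rho N^{-1/2} \|w\| \leq 4\rho\theta Z$, so
\[
\Lc Z \leq 3r + 2\rho(\theta + \theta^2) \|w\|_0 + 2\rho\theta^2 \|w\|_1 \leq 8\rho\theta Z = \tfrac M2 Z .
\]
Hence $Z(s) \leq e^{-Ms/2} Z(0)$. By \eqref{equiv}, this gives \eqref{stab} with $K_0 = 108\,\theta^{-4}$.

Applying \eqref{stab} to $c$ and its translates $c(\cdot + \tau)$, $\tau > 0$, shows that $c(s)$ is Cauchy as $s \to \infty$. Let $\fc \in \Kc(C,M)$ be its limit. By \eqref{Ric}, $\dot c(s)$ has a limit too, which is zero because $c$ is bounded. So $\fc$ is stationary. Two stationary solutions in $\Kc(C,M)$ coincide by \eqref{stab}.
\end{proof}

\section{The long-time limit of the Nash system} \label{sec_nash}

It remains to translate these results into statements on the value functions.

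\begin{proof}[Proof of Theorem~\ref{mainthm}]
Take $C$ and $c$ from Theorem~\ref{thm_ex}, and let $N_0 \defeq \max\{N_1,N_2\}$. Part (a) follows from the equivalence of \eqref{NS} and \eqref{Ric}. In the same way, $v^i = Q_{\fc^i} + a^i$ and $\gamma^i$ solve \eqref{ENS} if and only if $\fc$ is a stationary solution of \eqref{Ric} and $\gamma^i = d \tr \fc^i$. Existence and uniqueness in (b) thus follow from Theorem~\ref{thm_st}.

To prove \eqref{conv}, let $w \defeq c - \fc$ and $\varepsilon(s) \defeq e^{-Ms/2}$. Implied constants will depend only on $C_f$, $C_g$, $M_f$, $M_g$ and $d$. By \eqref{stab} we have $\|w\| \lesssim \varepsilon$, and so
\begin{equation} \label{entries}
|w^i_{ii}| + \sqrt N |p_i(w)| + \sqrt N |H^i(w)| \lesssim \varepsilon, \qquad |\tr w^i| \leq |w^i_{ii}| + \sqrt N |H^i(w)| \lesssim \varepsilon .
\end{equation}
Inequality \eqref{kH} for the pair $(\fc,0)$ gives $M|H^i(\fc)| \leq |H^i(f)| + \|\fc\|^2/N \lesssim \kappa_i$. In particular $|H^i(w(0))| \lesssim \kappa_i$. For the pair $(c,\fc)$ it then gives $\Lc|H^i(w)| \lesssim \kappa_i \varepsilon$, and by \eqref{gron}
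\begin{equation} \label{Hfine}
|H^i(w)| \lesssim \kappa_i \varepsilon .
\end{equation}

Choose $a^i \defeq d \int_0^\infty \tr w^i$. With $w$ and $\varepsilon$ evaluated at $s = T-t$,
\[
z^i(t,\bs x) = \frac12 w^i_{ii} |x^i|^2 + x^i \cdot \sum_{j \neq i} w^i_{ij} x^j + Q_{H^i(w)}(\bs x^{-i}) - d \int_s^\infty \tr w^i(\sigma) \,\di\sigma .
\]
From \eqref{entries}, \eqref{Hfine} and $2N^{-1/2} |x^i| |\bs x^{-i}| \leq |x^i|^2 + \kappa_i |\bs x^{-i}|^2$ we obtain
\begin{align*}
|z^i| &\lesssim \varepsilon \bigl( 1 + |x^i|^2 + \kappa_i |\bs x^{-i}|^2 \bigr), \\
|D_i z^i|^2 &\lesssim \varepsilon^2 \bigl( |x^i|^2 + \tfrac1N |\bs x^{-i}|^2 \bigr), & |D D_i z^i|^2 &\lesssim \varepsilon^2, \\
N \sum_{j \neq i} |D_j z^i|^2 &\lesssim \varepsilon^2 \bigl( |x^i|^2 + |\bs x^{-i}|^2 \bigr), & N \sum_{j \neq i} |D D_j z^i|^2 &\lesssim \varepsilon^2 .
\end{align*}
Together these give \eqref{conv}.
\end{proof}

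\begin{rmk}[Linear terms]
Uniqueness in (b) persists if each $v^i$ may also contain a linear term $\ell^i \cdot \bs x$. The equation for $\fc$ is unchanged, and the $d$ coordinates of the linear terms decouple, so we may take $d=1$. Let $y_i \defeq \ell^i_i$ and $m^i \defeq (\ell^i_j)_{j \neq i}$. The linear part of \eqref{ENS}, with coefficients evaluated at $\fc$, is
\[
(By)_i = - q_i \cdot m^i, \qquad B_{[i]}^\trn m^i = - y_i p_i - H^i y^{-i} .
\]
With $m = (m^1,\dots,m^N)$ and $\rho$ as in the proof of Theorem~\ref{thm_st}, it follows that $M|y| \leq \rho N^{-1/2} |m|$ and $M|m| \leq 2\rho N^{-1/2} |y|$. Since $N \geq N_2 > 2\rho^2/M^2$, both $y$ and $m$ vanish.
\end{rmk}

\begin{thebibliography}{88}
\bibitem{CDLL} {\sc P.\ Cardaliaguet, F.\ Delarue, J.-M.\ Lasry, and P.-L.\ Lions}, \emph{The master equation and the convergence problem in mean field games}, Annals of Mathematics Studies {\bf 201}, Princeton University Press, 2019.
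\bibitem{CJR} {\sc M.\ Cirant, J.\ Jackson, and D.\ F.\ Redaelli}, A non-asymptotic approach to monotone stochastic differential games with many players, preprint arXiv:2505.01526.
\bibitem{CM} {\sc M.\ Cirant and A.\ R.\ M\'esz\'aros}, Long time behavior and stabilization for displacement monotone mean field games, preprint arXiv:2412.14903.
\bibitem{CR1} {\sc M.\ Cirant and D.\ F.\ Redaelli}, Some remarks on linear-quadratic closed-loop games with many players, \emph{Dyn.\ Games Appl.\ }{\bf 15} (2025), 558--591.
\bibitem{CR2} {\sc M.\ Cirant and D.\ F.\ Redaelli}, A priori estimates and large population limits for some nonsymmetric Nash systems with semimonotonicity, \emph{Comm.\ Pure Appl.\ Math.\ }{\bf 79} (2026), 3--88.
\bibitem{CZ} {\sc A.\ Cohen and A.\ Zitridis}, Turnpike estimates and limiting behavior for $N$-player differential games under displacement monotonicity, preprint arXiv:2611.31906 (2026).
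\bibitem{GK} {\sc K.\ Gr\"ochenig and A.\ Klotz}, Noncommutative approximation: inverse-closed subalgebras and off-diagonal decay of matrices, \emph{Constr.\ Approx.\ }{\bf 32} (2010), 429--466.
\bibitem{Ham} {\sc R.\ S.\ Hamilton}, Three-manifolds with positive Ricci curvature, \emph{J.\ Differential Geom.\ }{\bf 17} (1982), 255--306.
\bibitem{LS} {\sc W.\ Lohmiller and J.-J.\ E.\ Slotine}, On contraction analysis for non-linear systems, \emph{Automatica} {\bf 34} (1998), 683--696.
\bibitem{R} {\sc D.\ F.\ Redaelli}, Long-time and large-population limits of displacement monotone linear-quadratic Nash systems, preprint arXiv:2609.31091 (2026).
\bibitem{Sod} {\sc G.\ S\"oderlind}, The logarithmic norm. History and modern theory, \emph{BIT} {\bf 46} (2006), 631--652.
\bibitem{TZ} {\sc L.\ Tangpi and K.\ Zhang}, The convergence problem for ergodic mean field games, preprint arXiv:2612.23040 (2026).
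\end{thebibliography}

\end{document}
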